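# Opacity and Anonymity of Arbitrarily Many Identical Subsystems with Globally Shared Unobservable Events

Claude

*Autonomous unpublished manuscript*

**Abstract** A modular system consisting of $n$ copies of one finite template is considered. Every event is either local to one copy or shared by all of them, and shared events may be unobservable. The question is whether the system is secure for every $n$. For current-state opacity, where a global state is secret when at least one of its components is secret, this question is shown to be decidable and 2EXPSPACE-complete. The number of copies needed to reveal the secret is also determined: for templates with $s$ states, its largest finite value is four-fold exponential in $\Theta(s)$. For current-state anonymity the same question is undecidable. Opacity also becomes undecidable when a global secret requires a fixed positive rational fraction of secret components, while every sublinear requirement gives the same verdict as one secret component. The lower bounds and undecidability results hold for deterministic templates with a single unobservable event.

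## 1 Introduction

Many services connect a growing number of identical devices to a common infrastructure. An eavesdropper may record the actions of each device without seeing the internal mode changes of the infrastructure. Every new device then adds evidence about these hidden changes, and thereby about the other devices. A security proof for one system size therefore says little about the next one.

**Opacity and anonymity.** A system is current-state opaque if no observation proves that its state is secret (Saboori and Hadjicostis 2007; Bryans et al. 2008). It is current-state anonymous if no observation identifies its state (Wu et al. 2014). A recent survey is given by Yin (2026).

**Modular systems.** Noori-Hosseini et al. (2018) formulate both notions for synchronized subsystems. When all unobservable events are local, they show that the two are verified by the same method, with non-safe labels combined by union for opacity and by intersection for anonymity. They also extend incremental observer generation, under some restrictions, to shared unobservable events. Scalable models are verified in that work, and later by Mohajerani and Lafortune (2019) and Lennartson et al. (2022), one size at a time. For a given list of subsystems, Masopust and Yin (2019) prove that opacity is EXPSPACE-complete, and PSPACE-complete if all unobservable events are local.

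This paper asks whether all sizes can be verified at once when unobservable events are shared, and whether the choice between union and intersection then matters. The architecture studied is that of identical subsystems whose shared events are common to all of them. It does not include the chain and building models of Noori-Hosseini et al. (2018), which use pairwise events.

**Parameterized systems.** Verification for every number of processes is undecidable in general (Apt and Kozen 1986), but decidable for important symmetric architectures (German and Sistla 1992). Identical discrete event systems with global and private events are studied by Rohloff and Lafortune (2006). Kouvaros and Lomuscio (2016) obtain cutoffs for epistemic properties, where the knowledge of an agent is determined by its current local state. Bertrand et al. (2019) study identical automata driven by common actions, and obtain an EXPTIME-complete control problem with a tight doubly exponential cutoff.

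The intruder considered here remembers the whole observation, including the identities of the copies and the order of their local events. We know of no earlier decision procedure for every $n$ against such an intruder when unobservable events are globally shared.

**Proof techniques.** The use of Ramsey's theorem to find idempotent factors goes back to Büchi (1962). Replacing arbitrary solutions by uniform ones through a Ramsey argument is also familiar from constraint satisfaction (Bodirsky et al. 2013). The lower bound uses the nested counters of Stockmeyer (1974), in a quantifier pattern known from automatic structures (Kuske 2009). The main new step is a finite description of how hidden events can be fitted around the interleaved events of arbitrarily many copies.

**Main contributions.** For the architecture above, the contributions are: 1) a necessary and sufficient condition for opacity of all system sizes, 2) a proof that this property is 2EXPSPACE-complete, 3) matching four-fold exponential bounds on the first non-opaque size, and 4) undecidability of the corresponding problem for anonymity, and for secrets defined by intersection or by a fixed positive rational fraction of the copies.

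Sections 2 and 3 introduce the model and the problem. The characterization is proved in Section 4 and turned into an algorithm in Section 5. Section 6 contains the lower bounds, Section 7 the undecidability results, and Section 8 the conclusions.

## 2 Preliminaries

A finite transition system is a tuple $G=\langle X,\Sigma,T,I\rangle$, with transitions $T\subseteq X\times(\Sigma\cup\{\varepsilon\})\times X$ and a nonempty set $I$ of initial states. The label $\varepsilon$ represents local unobservable events. The system is *deterministic* if it has one initial state, no $\varepsilon$ transition, and at most one successor for each state and event. We write $s=|X|$, $\exp_0(t)=t$, and $\exp_{j+1}(t)=2^{\exp_j(t)}$.

**Relations.** For $v\in\Sigma^*$, the relation $\rho(v)$ contains the pairs $(x,x')$ connected by a path labeled $v$, where $\varepsilon$ transitions are allowed anywhere. Relations are composed from left to right, so $\rho(vv')=\rho(v)\rho(v')$. The image of $Y\subseteq X$ under a relation $R$ is written $YR$. Given a set $X_S$ of secret states, let
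$$L=\{v\mid I\rho(v)\neq\varnothing\},\qquad K=\{v\mid I\rho(v)\nsubseteq X_S\}.$$

**Templates.** A *template* is a transition system with secret states, whose alphabet is partitioned into shared observable events $A$, shared unobservable events $U$, and local observable events $\Gamma$. The copy $G_i$ is obtained by renaming each $\gamma\in\Gamma$ to $\gamma^i$. The modular system is
$$G^n=G_1\parallel\cdots\parallel G_n,\qquad n\ge1.$$
Events in $A\cup U$ are executed jointly by all copies. All other transitions move one copy.

**Observer states.** The projection $P$ erases the events in $U$. The projection $\pi_i$ keeps shared events, maps $\gamma^i$ to $\gamma$, and erases the local events of other copies. Thus $G^n$ generates $w$ if and only if $\pi_i(w)\in L$ for all $i$, and $P(w)$ is then called an *observation*. The observer state after an observation $o$ is
$$Y(o)=\bigcup_{w:\,P(w)=o} I\rho(\pi_1(w))\times\cdots\times I\rho(\pi_n(w)).\tag{1}$$

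## 3 Problem statement

**Definition 1 (Opacity and anonymity)** A *quorum* is a function $\kappa$ on the positive integers with $\kappa(n)\in\{1,\dots,n\}$. The system $G^n$ is *$\kappa$-opaque* if every observer state contains a tuple with fewer than $\kappa(n)$ secret components. It is *opaque* if this holds for $\kappa=1$. It is *anonymous* if no observer state is a singleton. ∎

The quorum $1$ gives the union secret in Definition 5 of Noori-Hosseini et al. (2018), and $\kappa(n)=n$ gives the intersection secret that they mention as an alternative. The problem is to decide, given $G$, whether $G^n$ is opaque, $\kappa$-opaque, or anonymous *for every $n$*.

An *explanation* of an observation $o$ is a string $w'$ with $P(w')=o$ and $\pi_i(w')\in K$ for all $i$. By (1), $G^n$ is opaque exactly when each observation has an explanation.

If $U=\varnothing$, then (1) is a single product, as in Lemma 1 and Proposition 4 of the same paper. Opacity of $G^1$ then implies opacity of every $G^n$, and likewise for anonymity. One shared unobservable event destroys this argument.

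**Example 1** Let $U=\{u\}$, $\Gamma=\{g,h\}$, $I=\{0\}$ and $X_S=\{3\}$. The transitions are
$$0\xrightarrow{u}1,\quad 0\xrightarrow{g}2,\quad 0\xrightarrow{h}3,\quad 1\xrightarrow{g}3,\quad 1\xrightarrow{h}2,$$
together with $u$ self-loops at $2$ and $3$. The observer states of $G^1$ are $\{0,1\}$ and $\{2,3\}$, so $G^1$ is opaque. However,
$$Y(h^1g^2)=\{(2,3),(3,2),(3,3)\},$$
so $G^2$ is not opaque. The order matters, since $g^2h^1$ is explained by $g^2uh^1$.

Now add the transition $1\xrightarrow{u}0$. All sizes become opaque, because the mode can be adjusted before each local event. An explanation of $h^1g^2h^3g^4\cdots$ needs at least $n$ occurrences of $u$. Hence, the hidden string cannot be selected independently of $n$. ∎

**Lemma 1 (Cloning)** Assume that $G^n$ is not opaque and $n'\ge kn$, where $k\ge1$. Then $G^{n'}$ has an observer state in which every tuple has at least $k$ secret components.

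*Proof:* Let $G^n$ generate a string $w$ such that $P(w)$ has no explanation. Partition $\{1,\dots,n'\}$ into sets $J_1,\dots,J_n$ of size at least $k$. Replace each $\gamma^i$ in $w$ by the concatenation of all $\gamma^j$, $j\in J_i$. The resulting string is generated by $G^{n'}$.

Suppose that a string with the same observation reaches a tuple with fewer than $k$ secret components. Select in each $J_i$ a copy whose component is non-secret, rename it $i$, and erase the local events of the unselected copies. This gives an explanation of $P(w)$, a contradiction. ∎

The case $k=1$ shows that there is a *threshold* $n^*(G)\in\{1,2,\dots,\infty\}$ such that $G^n$ is opaque if and only if $n<n^*(G)$.

**Proposition 1 (Sublinear quorums)** If $\liminf_{n\to\infty}\kappa(n)/n=0$, then all $G^n$ are $\kappa$-opaque if and only if all $G^n$ are opaque.

*Proof:* Opacity implies $\kappa$-opacity. If $G^n$ is not opaque, choose $n'$ with $n'\ge\kappa(n')n$ and apply Lemma 1. ∎

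## 4 Opacity for every number of subsystems

A string $z=\sigma_1\cdots\sigma_k$ of shared events divides an execution into $k+1$ *phases*. The behaviors of one copy that are compatible with $z$ form the language
$$L_z=\{v_0\sigma_1v_1\cdots\sigma_kv_k\in L\mid v_0,\dots,v_k\in\Gamma^*\}.$$
In each phase, an explanation may have to insert hidden events for the benefit of arbitrarily many copies. It will be shown that the other copies can be assumed to experience all these insertions as the same idempotent relation.

### 4.1 Patterns and stories

Let $M=\{\rho(t)\mid t\in U^*\}$. This is a monoid with identity $\rho(\varepsilon)$ and at most $2^{s^2}$ elements. For an idempotent $e\in M$, that is $ee=e$, and for $\gamma\in\Gamma$, define
$$[\gamma]_e=\bigcup_{l,r\in M,\;lr=e} e\,l\,\rho(\gamma)\,r\,e.\tag{2}$$
This is extended to $\Gamma^*$ by $[\varepsilon]_e=e$ and $[v\gamma]_e=[v]_e[\gamma]_e$.

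**Definition 2 (Stories and coverable strings)** A *pattern* is a triple $\varphi=(p,e,q)\in M^3$ where $e$ is idempotent. For $v\in\Gamma^*$, let $\varphi(v)=p[v]_eq$. A *story* for $z=\sigma_1\cdots\sigma_k$ is a sequence $\Phi=(\varphi_0,\dots,\varphi_k)$ of patterns. For $v=v_0\sigma_1v_1\cdots\sigma_kv_k\in L_z$, let
$$\Phi(v)=\varphi_0(v_0)\,\rho(P(\sigma_1))\,\varphi_1(v_1)\cdots\rho(P(\sigma_k))\,\varphi_k(v_k).$$
The story *covers* $v$ if $I\Phi(v)\nsubseteq X_S$. The string $z$ is *coverable* if one story covers every $v\in L_z$. ∎

**Example 2** Consider Example 1 with the added transition. The relation $e=\rho(uu)$ is the identity. The choices $l=r=e$ and $l=r=\rho(u)$ show that $(0,2)$ belongs to $[g]_e$ and to $[h]_e$, respectively. Every $z$ is therefore coverable, by using the pattern $(e,e,e)$ in all phases. ∎

### 4.2 From stories to explanations

**Lemma 2 (Sufficiency)** Let $G^n$ generate $w$, and let $z$ be the string of shared events in $w$. If $z$ is coverable, then $P(w)$ has an explanation.

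*Proof:* Write $w=w_0\sigma_1w_1\cdots\sigma_kw_k$, where each $w_j$ consists of local events. Let $\Phi$, with patterns $(p_j,e_j,q_j)$, cover all of $L_z$. For each $a\in M$, fix a string $\hat a\in U^*$ with $\rho(\hat a)=a$.

Each $\pi_i(w)$ belongs to $L_z$. Since composition distributes over union, one term of (2) can be selected for each local event occurrence in $\pi_i(w)$, such that the resulting product still takes an initial state to a non-secret state. Doing this for every $i$ assigns a pair $(l,r)$ with $lr=e_j$ to each event occurrence in $w_j$.

Construct $w'$ from $w$ as follows.

1. Replace each occurrence $\gamma^i$ in $w_j$ by $\hat e_j\,\hat l\,\gamma^i\,\hat r\,\hat e_j$, using its assigned pair.
2. Begin phase $j$ with $\hat p_j\hat e_j$ and end it with $\hat q_j$.
3. Replace each original $\sigma_j$ by $P(\sigma_j)$.

Then $P(w')=P(w)$. For copy $i$, a factor introduced in step 1 for another copy has the value $e_jlre_j=e_j$. It is absorbed by the $e_j$ immediately to its left. Hence $\rho(\pi_i(w'))$ is the product selected for copy $i$, and $\pi_i(w')\in K$. ∎

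### 4.3 From explanations to stories

Let
$$m=s2^s,\qquad \mu=2^{s^2},\qquad N=\mu^{\mu(2m+1)}.$$
The following standard form of Ramsey's theorem is used (Graham et al. 1990). If the pairs of a set with at least $\mu^{\mu t}$ elements are colored with $\mu\ge2$ colors, then there is a subset of size $t$ whose pairs all have the same color.

**Lemma 3 (Idempotent intervals)** Every sequence $b_1,\dots,b_N$ in $M$ contains $2m$ adjacent nonempty intervals whose products all equal one idempotent $e$.

*Proof:* Color the pair $0\le a<a'\le N$ by $b_{a+1}\cdots b_{a'}$. Take $2m+1$ points whose pairs all have the color $e$. They delimit the required intervals, and any three of them show that $ee=e$. ∎

**Lemma 4 (Necessity)** If a string $z$ of length $k$ is not coverable, then
$$n^*(G)\le(\mu N+1)^{m(k+1)}.$$

*Proof:* Local events with the same relation $\rho(\gamma)$ are interchangeable, both in $L$ and in (2). Fix one representative of each class, which gives at most $\mu$ representatives. Call $v\in L_z$ *short* if its local events are representatives and $|v_j|<m$ for every $j$.

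First, every story $\Phi$ fails to cover some short string. Take a shortest uncovered $v\in L_z$ over the representatives, together with a run of $G$ on $v$. With each prefix $t$ of $v_j$, associate the state of the run at that point and the set
$$I\varphi_0(v_0)\rho(P(\sigma_1))\cdots\rho(P(\sigma_j))\,p_j[t]_{e_j}.$$
If two prefixes gave the same pair, deleting the factor between them would preserve both membership in $L_z$ and the set $I\Phi(v)$. There are only $m$ pairs, so $|v_j|<m$.

Next, give each phase $N$ slots. A *placement* is a short string $v$ together with, for every $j$, a strictly increasing assignment of the letters of $v_j$ to the slots of phase $j$. The number $n$ of placements satisfies $1\le n\le(\mu N+1)^{m(k+1)}$. Introduce one copy for each placement. Let $B_{j,a}$ be the concatenation, in any order, of the indexed local events placed in slot $a$ of phase $j$, and set
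$$w=B_{0,1}\cdots B_{0,N}\;\sigma_1\;B_{1,1}\cdots B_{1,N}\;\cdots\;\sigma_k\;B_{k,1}\cdots B_{k,N}.$$
Each $\pi_i(w)$ is the short string of placement $i$. Thus $G^n$ generates $w$.

Suppose that $P(w)$ has an explanation $w'$. It can be factored as
$$w'=B'_{0,1}\cdots B'_{0,N}\;P(\sigma_1)\;\cdots\;P(\sigma_k)\;B'_{k,1}\cdots B'_{k,N},\qquad P(B'_{j,a})=B_{j,a}.$$
Let $b_{j,a}\in M$ be the relation of the string of unobservable events in $B'_{j,a}$. In each phase $j$, Lemma 3 gives adjacent intervals $J_{j,1},\dots,J_{j,2m}$ with a common idempotent product $e_j$. Let $p_j$ and $q_j$ be the products before and after these intervals. This defines a story $\Phi$, which fails to cover some short string $v$.

Consider the copy $i$ that executes $v$, with the $h$-th letter of $v_j$ placed in the first slot of $J_{j,2h}$. For this copy, an interval containing one of its events $\gamma$ has the value $l\rho(\gamma)r$ for some $l,r\in M$ with $lr=e_j$. Every other interval has the value $e_j$. Since $|v_j|<m$, each interval of the first kind has one of the second kind on both sides. By (2), it follows that $\rho(\pi_i(w'))\subseteq\Phi(v)$. Therefore
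$$I\rho(\pi_i(w'))\subseteq I\Phi(v)\subseteq X_S,$$
which contradicts $\pi_i(w')\in K$. ∎

Lemmas 2 and 4 give the characterization.

**Theorem 1 (Opacity of all sizes)** The system $G^n$ is opaque for every $n$ if and only if every string in $(A\cup U)^*$ is coverable. ∎

## 5 Verification algorithm

The condition in Theorem 1 no longer refers to the copies. It is now reduced to universality of one finite automaton.

**Theorem 2 (Upper bounds)** Whether $G^n$ is opaque for every $n$ is decidable in 2EXPSPACE. If $n^*(G)$ is finite, then $n^*(G)\le\exp_4(O(s))$.

*Proof:* For $F\subseteq X\times2^X$, a shared event $\sigma$ and a pattern $\varphi$, define
$$\begin{aligned}
F\cdot\sigma&=\{(x',Y\rho(P(\sigma)))\mid (x,Y)\in F,\ (x,x')\in\rho(\sigma)\},\\
F\cdot\varphi&=\{(x',Y\varphi(v))\mid (x,Y)\in F,\ v\in\Gamma^*,\ (x,x')\in\rho(v)\}.
\end{aligned}$$
Let $\mathcal C$ be the nondeterministic automaton over $A\cup U$ whose states are the $2^m$ sets $F$. Its initial states are $(I\times\{I\})\cdot\varphi$, and its transitions are $F\xrightarrow{\sigma}(F\cdot\sigma)\cdot\varphi$, where $\varphi$ ranges over all patterns. A state $F$ is accepting if $Y\nsubseteq X_S$ for all $(x,Y)\in F$.

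A run on $z$ is given by a story $\Phi$. By induction on $|z|$, it ends in
$$\{(x,I\Phi(v))\mid v\in L_z,\ x\in I\rho(v)\}.$$
Hence $\mathcal C$ accepts exactly the coverable strings.

The monoid $M$ and the relations (2) can be computed in exponential time. So can $F\cdot\varphi$ for $\varphi=(p,e,q)$, by a graph search in $X\times2^X$. The search starts from the pairs $(x',Ype)$ with $(x,Y)\in F$ and $(x,x')\in\rho(\varepsilon)$. It follows the edges $(x,Y)\to(x',Y[\gamma]_e)$ with $(x,x')\in\rho(\gamma)$, and finally applies $q$ to the second components.

A rejected string can now be guessed event by event, while the current set of states of $\mathcal C$ is stored. This takes doubly exponential space. The first claim follows from Theorem 1 and Savitch's theorem.

If some string is rejected, the subset construction gives one of length $k<2^{2^m}$. Since $\log_2(\mu N+1)=2^{O(s^2)}$, Lemma 4 yields
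$$\log_2 n^*(G)\le 2^{2^m+O(s^2)}.$$
As $m=s2^s$, the second claim follows. ∎

**Including a coordinator.** Let $G_0$ be an additional subsystem that shares only events in $A\cup U$ with the copies. Use $G_0\parallel G$ as the template, declare the local observable events of $G_0$ shared, and call a pair of states secret if either component is secret. The $n$-fold composition of this template has the same strings and explanations as $G_0\parallel G^n$. Theorem 2 therefore also applies to such systems, with $s$ the size of the product.

**Opacity enforcement.** Assume that only observable template events are controllable. By Proposition 5 of Noori-Hosseini et al. (2018), a nonempty observer based supervisor exists exactly when no non-safe observer state is reached by uncontrollable events alone. Applying Theorem 2 after deleting all controllable transitions thus decides whether such a supervisor exists for each $n$.

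## 6 Lower bounds with one unobservable event

### 6.1 Challenges and answers

Let $B$, $C$ and $D$ be finite alphabets, where $C$ is identified with $\{0,\dots,|C|-1\}$. A *test* is a complete deterministic finite automaton over $B\times C\times D$. It reads three strings $(\xi,y,v)$ of equal length in parallel.

A test with state set $Q$ and transition function $\delta$ is simulated by a *round system*, with $A=B\cup\{\sharp\}$, $U=\{u\}$ and $\Gamma=D$. For each map $f=\delta(q,b,\cdot,\cdot):C\times D\to Q$, it has the transitions
$$q\xrightarrow{b}(f,0),\qquad (f,c)\xrightarrow{u}(f,c+1),\qquad (f,c)\xrightarrow{\sharp}(f,c)',\qquad (f,c)'\xrightarrow{d}f(c,d),$$
where the second requires $c+1<|C|$. Equal maps use the same states.

In a round $bu^c\sharp d$, the letter $b$ is common and visible, $c$ is common and hidden, and each copy emits its own visible letter $d$. A new round cannot start until all copies have completed the previous one.

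Given a family of tests, $v$ is said to *answer* $(\xi,y)$ if every test accepts $(\xi,y,v)$.

**Lemma 5 (Simulation of tests)** From tests $\mathcal T_0,\dots,\mathcal T_{h-1}$, a deterministic template $G$ with $U=\{u\}$ can be constructed in polynomial time with the following property. The system $G^n$ is non-opaque if and only if there are $\xi\in B^*$ and $v_1,\dots,v_n\in D^{|\xi|}$ such that, for every $y\in C^{|\xi|}$, some $v_i$ answers $(\xi,y)$.

*Proof:* Take the disjoint union of the round systems, and let the accepting test states be the secret states. Add a local event $g$ and states $a_j,a'_j$ for $j\in\mathbb Z_h$, with $a_0$ initial. Add the transitions
$$a_j\xrightarrow{u}a_{j+1},\qquad a_j\xrightarrow{g}a'_j,\qquad a'_j\xrightarrow{u}a'_j,\qquad a'_j\xrightarrow{\sharp}\text{initial state of }\mathcal T_j.$$
Any number of $u$ events can occur before each $g^i$. Hence every assignment of tests to copies is consistent with every order of the events $g^i$. Since the tests are complete, the assignment does not restrict the later rounds.

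An observation determines the set $J$ of copies that are currently in test states. If $J$ is empty, no component is secret. Otherwise, the observation determines $\xi$ and the strings $v_i\in D^{|\xi|}$ for $i\in J$. All combinations of a string $y\in C^{|\xi|}$ and an assignment of tests are possible. An explanation therefore exists exactly when, for some $y$, each $(\xi,y,v_i)$ with $i\in J$ is rejected by some test.

This proves both directions. If $J$ has fewer than $n$ elements, one of its strings is repeated. Conversely, any $\xi,v_1,\dots,v_n$ can be observed through complete rounds. ∎

For fixed $C$ and $D$, a test of constant size contributes a constant number of template states, whatever the size of $B$, because there are only constantly many maps $f$. A test that depends only on $\xi$ contributes $O(|Q|)$ states, because its maps $f$ are constant.

### 6.2 Encoding of wide tilings

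A *tiling instance* consists of a tile set $\Theta$, a relation $V\subseteq\Theta^2$, a deterministic automaton $\Lambda$ over $\Theta\cup\{\dashv\}$, and a number $t\ge1$ in unary. Let $W=\exp_2(t)$. A *solution* is a nonempty string $r_1\dashv\cdots r_h\dashv$ accepted by $\Lambda$, where each row $r_i$ belongs to $\Theta^W$ and vertically adjacent tiles are related by $V$.

Existence of a solution is 2EXPSPACE-hard by the usual tableau encoding of a deterministic Turing machine (see van Emde Boas 1997). A tile records three adjacent tape cells, and $V$ checks the update of the middle cell. The automaton $\Lambda$ checks overlaps, borders, the initial row and acceptance.

**Lemma 6 (Tests for tilings)** From a tiling instance, tests with fixed alphabets $C$ and $D$ can be constructed in polynomial time, such that $\xi$ encodes a solution if and only if $(\xi,y)$ has an answer for every $y\in C^{|\xi|}$. For fixed $\Theta$, $V$ and $\Lambda$, the template in Lemma 5 has $O(t)$ states.

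*Proof:* A *digit* is a string $(1,a_1)\cdots(t,a_t)\,a$, where $a_1,\dots,a_t,a$ are bits. Its *index* is $\sum_j a_j2^{j-1}$ and its *value* is $a$. A *cell* is a tile followed by digits with the indices $0,\dots,2^t-1$. The values, least significant first, form the *address* of the cell. A solution is encoded by replacing each tile by a cell whose address is its column number in $\{0,\dots,W-1\}$.

The following conditions depend only on $\xi$.

1. The string $\xi$ is a nonempty sequence of nonempty rows, each ended by $\dashv$, in which every tile is followed by one or more digits. Erasing the digits gives a string accepted by $\Lambda$.
2. A digit has all index bits equal to $1$ exactly when it is last in its cell.
3. For each $j$, index bit $j$ is $0$ in the first digit of a cell. It changes between consecutive digits of a cell exactly when all lower index bits of the earlier digit are $1$.
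4. The first cell of each row has only the value $0$. A cell has only the value $1$ exactly when it is last in its row.

Conditions 1–3 ensure that all cells are well formed. It remains to check address increments and vertical neighbors.

Let $C=\{0,1\}$, so that $y$ selects positions of $\xi$. Two kinds of selection are distinguished.

- An *increment challenge* selects exactly two letters. They are values $a,a'$ in consecutive cells of one row, and $a'\neq a\oplus c$. Here $c=1$ exactly when all values preceding $a$ in its cell are $1$.
- A *tile challenge* selects exactly two letters. They are tiles $\theta,\theta'$ in consecutive rows, and $(\theta,\theta')\notin V$.

Let $D=\{0,1,2\}$, so that $v$ marks positions by $1$ or $2$. The remaining conditions are as follows.

5. If $y$ is an increment challenge, each of the two digits concerned has exactly one letter marked $1$. These are index letters with different bits.
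6. If $y$ is a tile challenge, each of the two cells concerned has exactly one letter marked $2$. These are the first letters of two digits with different values.
7. For each $j$, either all or none of the letters marked $1$ have the form $(j,\cdot)$. Moreover, all digits whose first letter is marked $2$ agree in index bit $j$.

Assume conditions 1–4. An increment challenge has an answer exactly when its two digits have different indices. A tile challenge has an answer exactly when its two cells have different addresses. Any other $y$ is answered by $0\cdots0$.

Consequently, all increment challenges have answers exactly when the addresses increase by one along each row. By condition 4, they are then $0,\dots,W-1$. In that case, all tile challenges have answers exactly when vertical neighbors satisfy $V$. This proves the equivalence.

Condition 1 needs two tests that depend only on $\xi$, with $O(t)$ and $O(|\Lambda|)$ states. The other tests need only be correct when condition 1 holds. Conditions 3 and 7 use one test for each $j$. Since every index letter carries its own position, each of these tests stores a constant number of bits. The same is true for conditions 2, 4 and 5, while condition 6 also stores one tile. The size claims now follow from the remark after Lemma 5. ∎

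**Theorem 3 (Complexity and threshold)** Deciding whether $G^n$ is opaque for every $n$ is 2EXPSPACE-complete. The largest finite threshold among templates with $s$ states is $\exp_4(\Theta(s))$. Both lower bounds hold for deterministic templates with one unobservable event.

*Proof:* The upper bounds are given by Theorem 2. By Lemmas 5 and 6, a tiling instance has a solution if and only if some $G^n$ is non-opaque, since one copy for each $y$ suffices. Hardness follows because 2EXPSPACE is closed under complement.

For the threshold, let $\Theta=\{0,1\}^2$, so that a row represents two $W$-bit numbers. A fixed automaton $\Lambda$ checks that the second number in each row is the first plus one, that the first row starts from $0$, and that the last row reaches $2^W-1$. The relation $V$ equates the second number of a row with the first number of the next row. The unique solution has $2^W-1$ rows, so its encoding satisfies $|\xi|\ge2^W=\exp_3(t)$.

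Now add one bit to every letter of $C$ and of $D$. The old tests ignore these bits, and a new test of constant size requires the added bits of $y$ and $v$ to agree at every position. Every $y$ still has an answer for this $\xi$, so the threshold is finite. However, all $2^{|\xi|}$ strings of added bits must now occur among $v_1,\dots,v_n$. The template thus has $O(t)$ states and threshold at least $\exp_4(t)$. ∎

## 7 Anonymity and large quorums

In Lemma 4, an explanation must make every copy non-secret, and adding copies makes this harder. For anonymity, it is enough that one copy has an alternative state. An added copy can then exclude some alternatives while creating a new one. This is used below to make each configuration of a computation require the presence of its successor.

**Theorem 4 (Undecidability)** The following problems are $\Pi^0_1$-complete, even for deterministic templates with one unobservable event.

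(i) Decide whether $G^n$ is anonymous for every $n$.

(ii) For any fixed rational $\alpha\in(0,1]$ and $\kappa(n)=\lceil\alpha n\rceil$, decide whether $G^n$ is $\kappa$-opaque for every $n$.

In neither case is the first violating size bounded by a computable function of the template.

*Proof:* Each fixed size is decidable, which gives membership in $\Pi^0_1$. It also shows that the last claim follows from hardness.

Take a deterministic Turing machine with a one-way infinite tape, started on blank input. By adding a step counter, it can be assumed that the machine either halts or visits infinitely many cells.

*Closed sets.* Write configurations on $\ell\ge1$ cells as strings in $\Theta^\ell$, with the control state attached to the scanned symbol. A configuration *overflows* if the head is on the last cell. For $v,y\in\Theta^\ell$, write $v\leadsto y$ if $y$ is the initial configuration, or if $v$ is a non-overflowing configuration with successor $y$.

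A nonempty set $Z\subseteq\Theta^\ell$ is *closed* if it contains no overflowing configuration and is closed under $\leadsto$. A closed set contains the whole computation, which then uses bounded space. Conversely, a halting computation is a closed set for large $\ell$. Thus a closed set exists if and only if the machine halts.

For $v\in\Theta^\ell$ and $y\in(\Theta\cup\{\bot\})^\ell$, say that

- $v$ *vetoes* $y$ if $y=v$ and $v$ does not overflow;
- $y$ *moves* $v$ if $v$ does not veto $y$, and either $v\leadsto y$ or $y=v$.

The string $\bot^\ell$ is never vetoed and moves nothing. For nonempty $Z\subseteq\Theta^\ell$,
$$Z\text{ is closed}\iff\text{every }y\text{ that moves a member of }Z\text{ is vetoed by a member of }Z.\tag{3}$$
Indeed, if $Z$ is closed and $y$ moves $v\in Z$, then $v\leadsto y$, so $y$ belongs to $Z$ and vetoes itself. If $Z$ contains an overflowing $v$, then $y=v$ moves $v$ and is not vetoed. If $v\in Z$ and $v\leadsto y\notin Z$, then again $y$ moves $v$ and is not vetoed.

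*The template.* Write $\alpha=a/b$, with $a=b=1$ for (i). Let $B$ be a singleton, $C=(\Theta\cup\{\bot\})\times\mathbb Z_b$ and $D=\Theta\times\mathbb Z_b$. The *color* of a nonempty string is the second component of its first letter. Vetoes and moves refer to the first components. Say that $y$ *selects* $v$ if the color of $v$ minus the color of $y$ belongs to $\{0,\dots,a-1\}$ modulo $b$.

A deterministic finite automaton reading $y$ and $v$ in parallel can determine vetoes, moves and selection, since a machine step is a local change. Choose one whose initial state $q_0$ has no incoming transition, and form its round system.

Add two terminal states $f_0,f_1$, where $f_0$ is the only secret state, and a shared observable event $\mathit{end}$. At the automaton state reached by a nonempty pair $(y,v)$, the event $\mathit{end}$

- is disabled if $v$ vetoes $y$;
- otherwise leads to $f_0$ if $y$ selects $v$ and does not move it;
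- leads to $f_1$ in the remaining cases.

Finally, add $q_0\xrightarrow{u}d_1\xrightarrow{u}d_2$, where the new states have self-loops on all observable events except $\mathit{end}$. The template is deterministic.

*The observer states.* After an observation without $\mathit{end}$, both $(d_1,\dots,d_1)$ and $(d_2,\dots,d_2)$ are possible. Such an observation violates neither property.

An observation containing $\mathit{end}$ stops there and determines strings $v_1,\dots,v_n$ of a common length $\ell\ge1$. Let $Z$ be the set of their first components. The observer state consists of the tuples in $\{f_0,f_1\}^n$ produced by the strings $y$ that no $v_i$ vetoes.

For (i), the choice $y=\bot^\ell$ produces $(f_0,\dots,f_0)$. By (3), this is the only tuple exactly when $Z$ is closed. Hence some size is non-anonymous if and only if the machine halts.

For (ii), assume first that $Z$ is not closed. By (3), some string that is not vetoed moves a copy. Give this string each of the $b$ colors in turn. Every copy is selected $a$ times, and the moved copy is never secret. The $b$ resulting tuples have at most $a(n-1)$ secret components in total, so one of them has fewer than $\alpha n$. The observation therefore does not violate $\kappa$-opacity.

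Conversely, given a closed set $Z$, use $n=b|Z|$ copies, one for each member of $Z$ in each color. By (3), a string that is not vetoed moves no copy, and it selects exactly $\alpha n$ copies. Every tuple in the observer state then has $\alpha n$ secret components. Thus some size is not $\kappa$-opaque if and only if the machine halts. ∎

The same construction shows that the restriction on shared events in Theorem 2 cannot simply be dropped.

**Corollary 1 (Pairwise events)** Allow a fixed coordinator $G_0$ to synchronize also on the observable events $\gamma^i$, with transitions that do not depend on $i$. Then opacity of $G_0\parallel G^n$ for every $n$ is undecidable, even for the union secret.

*Proof:* Take the template for (i), with no secret states. After $\mathit{end}$, each copy remembers whether it reached $f_0$ or $f_1$. It permits and counts up to two further $u$ events. It can also execute a new event $r$ once, but while the count is $1$ this requires that it reached $f_1$. A final shared observable event $\mathit{stop}$ is enabled only after $r$.

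The coordinator blocks nothing and keeps the same count. On $\mathit{stop}$, it enters its only secret state unless some $r^i$ occurred while the count was $1$.

Only observations ending in $\mathit{stop}$ can reveal the secret. An explanation of such an observation requires some copy $i$ to have reached $f_1$. This is also sufficient, since $u$ can be inserted immediately before and after $r^i$. Every observation ending in $\mathit{end}$ can be extended to $\mathit{stop}$. The new system is therefore opaque exactly when the original one is anonymous. ∎

## 8 Conclusions

For identical subsystems whose shared events are common to all copies, opacity with the union secret can be verified for every system size at once, also when shared events are unobservable. The problem is 2EXPSPACE-complete, and the first violation may require a four-fold exponential number of copies. Verification of small instances is therefore no guarantee in general.

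Union and intersection, which are handled by one method for a fixed system, differ fundamentally in this setting. Anonymity and the intersection secret are both undecidable with a single unobservable event. Two questions are left open: which natural restrictions on the template give small thresholds, and what happens when the intruder cannot tell which copy executed an event.
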